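# Optimal Sample Sizes for Spatial Scan Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample-then-scan algorithms approximate the Kulldorff scan statistic from a sample of measured points and a sample of baseline points. For additive error $\varepsilon$ over ranges holding at least a $\rho$ fraction of the baseline, the known guarantee takes $O(1/(\varepsilon\rho)^2)$ points of each kind.

We determine the optimal sizes. For constant VC-dimension and failure probability, they are $\Theta(\varepsilon^{-2}\log^2\frac1\rho)$ measured points and $\Theta(\varepsilon^{-2}\rho^{-1}\log\frac1\rho)$ baseline points. The bounds are also tight in the VC-dimension, the failure probability, and the magnitude of the statistic. For disks and rectangles, a new algorithm needs only $\Theta(\varepsilon^{-2}\rho^{-1}\log\log\frac1\rho)$ baseline points, which is again optimal. The number of ranges it scans is polylogarithmic in $1/\rho$. If at least a $\rho$ fraction of the data is measured, the guarantees hold with no minimum range size.

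## 1. INTRODUCTION

A spatial scan statistic [12] searches a family of regions for the one where a measured quantity, such as disease cases, departs most from a baseline population. Exhaustive search is too slow on large data, so it is natural to search a sample. This paper asks how large that sample must be.

**Sampling Before Scanning.** Matheny, Singh, Zhang, Wang, and Phillips [16] use a small random *net* to propose ranges and a larger random *sample* to score them. They exclude ranges whose baseline mass is within $\rho$ of 0 or 1, or whose measured mass is within $e^{-1/\rho}$ of 0 or 1. For VC-dimension $\nu$, their main theorem gives error $\varepsilon$ with probability $1-\delta$ from a sample of size $O((\nu+\log\frac1\delta)/(\varepsilon\rho)^2)$. (Their Theorem 5.2 displays the sizes without $\rho$. The factor appears in its derivation and in their Section 3.1, and our Section 4 shows that it cannot be dropped entirely.)

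**Later Work.** Matheny and Phillips [14, 15] shrank the nets and accelerated the scan, and Namjoo *et al.* [19] treat region-aggregated data. The analyses in [14, 15] regard the score as a Lipschitz function of additively approximated counts. Its Lipschitz constant is of order $1/\rho$, so they still begin with order $(\varepsilon\rho)^{-2}$ random points. The disk algorithm of [15] then takes $\tilde O((\varepsilon\rho)^{-3})$ time. We know of no earlier improvement to the number of random points.

### 1.1 Approach and Results

Write $L=\ln(e/\rho)$. Table 1 lists the worst-case bounds. The lower bounds hold for every estimator, once $\varepsilon,\rho,\delta$ are below absolute constants.

Table 1: Total number of random draws for additive error $\varepsilon$.

| Ranges | Measured | Baseline |
|---|---|---|
| VC-dimension $\nu$, from [16] | $O\big(\frac{\nu+\ln(1/\delta)}{\varepsilon^2\rho^2}\big)$ | $O\big(\frac{\nu+\ln(1/\delta)}{\varepsilon^2\rho^2}\big)$ |
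| VC-dimension $\nu$ (Theorems 4.1, 5.1) | $\Theta\big(\frac{L^2(\nu+\ln(1/\delta))}{\varepsilon^2}\big)$ | $\Theta\big(\frac{\nu L+\ln(1/\delta)}{\varepsilon^2\rho}\big)$ |
| Disks, rectangles (Theorems 4.2, 5.2) | $\Theta\big(\frac{L^2\ln(1/\delta)}{\varepsilon^2}\big)$ | $\Theta\big(\frac{\ln L+\ln(1/\delta)}{\varepsilon^2\rho}\big)$ |

There are three further improvements.

- **No excluded ranges.** We cap the relative risk at $1/\rho$ and keep every range. The cap changes no score allowed in [16]. It changes no score at all if a $\rho$ fraction of the points is measured.
- **Small statistics.** If the statistic is at most $\tau$, both sample sizes shrink almost in proportion to $\tau$. Error $\tau/10$ then needs $\tilde O(\nu/(\tau\rho))$ draws in place of $O(\nu/(\tau\rho)^2)$.
- **Less scanning.** For disks we examine $\tilde O(\varepsilon^{-3})$ ranges and obtain running time $\tilde O(\varepsilon^{-3}\rho^{-1})$ (Corollary 5.1).

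The general bound matches the gradient of the score, scale by scale, against the error of relative approximations [13, 10]. For disks and rectangles, we propose only ranges that violate few of the constraints "include this measured point" and "exclude this baseline point". Optimality forces good proposals at successive accuracies to be close to each other, so their baseline masses can be estimated through small differences.

The second argument uses random thinning for optimization with few violated constraints [7, 17, 3], the block argument for stable compression [5], and chaining [8]. The factor $L$ for general ranges resembles a logarithmic loss of proper agnostic learners [9].

## 2. PRELIMINARIES

Throughout, $\varepsilon,\rho,\delta\in(0,1/2]$ and $\nu\ge1$. The letters $C$ and $c$ denote large and small absolute constants, and $\tilde O$ hides powers of $\log(1/(\varepsilon\rho\delta))$.

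### 2.1 Scan Statistics and Relative Risk

Let $X$ be a finite set with a family of ranges $\mathcal A$. Normalize the measured and baseline weights to probability measures $m$ and $b$ on $X$. The Kulldorff score is
$$\phi(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
Write $\phi(A)=\phi(m(A),b(A))$, and likewise for the other scores below. The scan statistic is $\Phi=\max_{A\in\mathcal A}\phi(A)$.

**Capping the Risk.** The score is a Poisson log-likelihood ratio, maximized over relative risks $u$ inside the range and $v$ outside it. Such variational forms are standard [2, 20]. We limit both risks to $1/\rho$:
$$\phi_\rho(x,y)=\sup_{0<u,v\le1/\rho}\big\{x\ln u+(1-x)\ln v+1-yu-(1-y)v\big\}.\tag{1}$$
Let $\Phi_\rho=\max_{A\in\mathcal A}\phi_\rho(A)$. We have $0\le\phi_\rho\le\min\{\phi,L\}$. Moreover $\phi_\rho=\phi$ whenever $x\le y/\rho$ and $1-x\le(1-y)/\rho$. This covers two cases.

- Every range with $\rho\le b(A)\le1-\rho$ keeps its score.
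- If $m\le b/\rho$ pointwise, every range keeps its score, so $\Phi_\rho=\Phi$. This holds when $b$ is uniform on $X$ and $m$ is uniform on at least $\rho|X|$ of its points.

An *$\varepsilon$-answer* is a number $\hat\Phi$ and a range $\hat A$ with $|\hat\Phi-\Phi_\rho|\le\varepsilon$ and $\phi_\rho(\hat A)\ge\Phi_\rho-\varepsilon$.

**Continuity.** We can write $\phi_\rho(x,y)=g(x,y)+g(1-x,1-y)$, where
$$g(x,y)=\sup_{0<r\le1/\rho}\{x\ln r-y(r-1)\}.$$
The function $g$ is continuous on $[0,1]^2$, with values in $[0,L]$. For $x,y>0$ the optimal $r$ is $\min\{x/y,1/\rho\}$, and then $\partial_xg=\ln r$ and $\partial_yg=1-r$.

Since $x\le r\le1/\rho$, we have $|\partial_xg|\le\ln\frac1{\rho x}$. Integrating this, and using $|u-v|\le1/\rho$ in (1), gives
$$|\phi_\rho(x,y)-\phi_\rho(x',y')|\le\omega(|x-x'|)+\frac{|y-y'|}\rho,\qquad\omega(t)=2t\ln\frac e{\rho t}.\tag{2}$$
The function $\omega$ increases on $[0,1]$.

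**One-Sided Scores.** Let $\phi^+$ be the supremum (1) restricted to $v\le1\le u$. It is nondecreasing in $x$ and nonincreasing in $y$. It equals $\phi_\rho$ for $x\ge y$, and it vanishes for $x\le y$ because $\ln r\le r-1$. Thus $\phi^+(x,y)=\phi_\rho(\max\{x,y\},y)$, so $\phi^+$ also has modulus $\omega$ in $x$. Finally, $\phi_\rho(A)=\max\{\phi^+(A),\phi^+(X\setminus A)\}$.

### 2.2 Tools from Random Sampling

Let $\hat P$ be the empirical measure of $s$ independent draws from a measure $P$, and let $\mathcal A$ have VC-dimension at most $\nu$.

**(F1) Nets [11, 4].** Let $0<t\le1/2$ and $s\ge\frac Ct(\nu\ln\frac1t+\ln\frac1\delta)$. With probability at least $1-\delta$, every range of mass at least $t$ contains a draw.

**(F2) Relative approximations [13, 10].** Let $0<\alpha\le1$, $0<\eta\le1/2$, and $s\ge\frac C{\eta^2\alpha}(\nu\ln\frac e\alpha+\ln\frac1\delta)$. With probability at least $1-\delta$, every range has $|\hat P(A)-P(A)|\le\eta\max\{P(A),\alpha\}$.

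**(F3) A single set.** For a fixed set $D$, we have $|\hat P(D)^{1/2}-P(D)^{1/2}|\le\sqrt\theta$ except with probability $2e^{-s\theta}$. This is the Chernoff bound combined with $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$.

Adding complements to $\mathcal A$ raises its VC-dimension to at most $2\nu+1$, so we apply (F2) to complements freely.

## 3. SAMPLING AND SCANNING ALGORITHMS

Both algorithms draw nets $N_m,N_b$ and samples $S_m,S_b$ independently from $m$ and $b$. Their sizes are $n_m,n_b,s_m,s_b$. The samples have empirical measures $\hat m,\hat b$.

### 3.1 General Ranges

Here we keep the algorithm of [16] and change only the score and the sizes. Let $N=N_m\cup N_b$. A *conforming map* $\psi$ assigns to each trace $A\cap N$ a range of $\mathcal A$ with that trace.

**Algorithm 3.1** CappedScan

1. For each trace $Y$ of $\mathcal A$ on $N$, compute $\phi_\rho(\hat m(\psi(Y)),\hat b(\psi(Y)))$.
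2. Return the largest value and its range.

The sample sizes depend on a bound $\tau\in[\varepsilon,L]$ for $\Phi_\rho$. The choice $\tau=L$ is always valid. With $\lambda=\tau/L$, they are constant multiples of
$$s_m^*=\frac{\lambda L^2}{\varepsilon^2}\Big(\nu\ln\frac e\lambda+\ln\frac1\delta\Big),\qquad s_b^*=\frac\lambda{\varepsilon^2\rho}\Big(\nu\ln\frac e{\lambda\rho}+\ln\frac1\delta\Big).\tag{3}$$

### 3.2 Disks and Rectangles

A *constraint* requires a given point to be inside a range, or to be outside it. A *basis map of dimension $d$* assigns to each satisfiable multiset $G$ of constraints a range $\psi(G)$ satisfying $G$. Each such $G$ must contain a *basis* $B$ of at most $d$ constraints, meaning that $\psi(G')=\psi(G)$ whenever $B\subseteq G'\subseteq G$.

**Rectangles.** Take the bounding box of the points required to be inside, or the empty range if there are none. Here $d=4$.

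**Disks.** For $w\in\mathbb R^3$, let $D_w=\{x:\|x\|^2\le w_0+w_1x_1+w_2x_2\}$. Encode "inside" by this inequality and "outside" by $\|x\|^2\ge w_0+w_1x_1+w_2x_2+\xi$. As $X$ is finite, every sufficiently small $\xi>0$ preserves satisfiability, so $\xi$ can be handled symbolically. Take the feasible $w$ of least norm. By the optimality conditions and Carathéodory's theorem, at most three constraints determine it, so $d=3$.

Exchanging "inside" and "outside" gives a basis map for the complements. We run the following algorithm on $\mathcal A$ and on its complements, and report the better result as a range of $\mathcal A$.

Set $J=\lceil\log_2\frac{20}\varepsilon\rceil$ and $I=\lceil\log_2\frac1\rho\rceil$. For $1\le j\le J$, let $h_j$ be the least multiple of $d$ that is at least $2d+j+\ln\frac{40}\delta$, and put
$$a_j=2^j\lceil L+j\rceil,\qquad k_j=10h_ja_j,\qquad T_j=\big\lceil h_j\,(e(k_j+d)/d)^d\big\rceil.$$
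The nets have sizes $n_m=2h_Ja_J$ and $n_b=2h_J2^{I+J}$. Let $G_{ij}$ require the first $2h_ja_j$ points of $N_m$ to be inside and the first $2h_j2^{i+j}$ points of $N_b$ to be outside.

**Algorithm 3.2** ChainScan

1. Set $\mathcal C_0=\{\emptyset\}$, and $\mathcal C_j=\{\psi(\emptyset)\}$ for $1\le j\le J$.
2. For each $0\le i\le I$ and $1\le j\le J$, run $T_j$ trials. A trial keeps each constraint of $G_{ij}$ independently with probability $d/(k_j+d)$. If the kept set $G$ is satisfiable, add $\psi(G)$ to $\mathcal C_j$.
3. Set $\theta_j=s_b^{-1}\ln(40\cdot2^j|\mathcal C_j||\mathcal C_{j-1}|/\delta)$. For $A'\in\mathcal C_{j-1}$ and $A\in\mathcal C_j$, writing $z_+=\max\{z,0\}$, set
$$\Delta_j(A',A)=\Big(\sqrt{\hat b(A\setminus A')}+\sqrt{\theta_j}\Big)^2-\Big(\sqrt{\hat b(A'\setminus A)}-\sqrt{\theta_j}\Big)_+^2.$$
4. Set $\bar b_0(\emptyset)=0$ and $\bar b_j(A)=\min_{A'\in\mathcal C_{j-1}}\{\bar b_{j-1}(A')+\Delta_j(A',A)\}$.
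5. Score each $A\in\mathcal C_J$ by $\phi^+(\hat m(A),\bar b_J(A))$, with the second argument clipped to $[0,1]$. Return the largest score and its range.

## 4. HARD INSTANCES

We now plant anomalies that no estimator can notice with fewer draws. The estimator may know $X$, $\mathcal A$, and one of the two measures exactly. It sees $s$ independent locations from the other measure. It *succeeds* on an instance if it estimates $\Phi$ within $\varepsilon$ with probability at least $1-\delta$. In this section $\delta\le1/8$ and $\rho\le c$.

Every instance has $m\le b/\rho$ pointwise, so $\Phi=\Phi_\rho$. In the instances behind Table 1, every range other than $\emptyset$ and $X$ also has baseline mass in $[2\rho,1-2\rho]$. Those bounds therefore apply equally to the size-restricted statistic.

We use the standard second moment method (see [1]).

LEMMA 4.1. *Let $P_a=(1+f_a)P_0$, for $1\le a\le M$, be probability measures. Suppose that under $P_0$ the $f_a$ are pairwise orthogonal and $\mathbb Ef_a^2\le\sigma$. Suppose also that replacing $P_0$ by any $P_a$ raises $\Phi$ by more than $2\varepsilon$. Then succeeding on all these instances requires $s\ge\sigma^{-1}\ln\frac M{2\delta}$.*

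PROOF. Let $Z=\frac1M\sum_a\prod_{t\le s}(1+f_a(x_t))$ be the likelihood ratio of the mixture. The $f_a$ have mean zero and are orthogonal, so $\operatorname{Var}Z\le e^{s\sigma}/M$ under $P_0$. Let $E$ be the event that the estimate exceeds the value of $\Phi$ under $P_0$ by more than $\varepsilon$. By Cauchy–Schwarz,
$$\tfrac34\le1-2\delta\le\mathbb E[(Z-1)\mathbf 1_E]\le\sqrt{\delta e^{s\sigma}/M}.\qquad\square$$

For $0<y\le x<1$ we also use the elementary bounds
$$\phi\le x\ln\frac xy,\qquad\partial_x\phi\ge\ln\frac xy,\qquad-\partial_y\phi\ge\frac xy-1.\tag{4}$$

THEOREM 4.1. *Let $\tau\le L$ and $\varepsilon\le c\tau/L$. Succeeding on all instances with VC-dimension at most $\nu$ and $\Phi=\Phi_\rho\le\tau$ requires $\Omega(s_m^*)$ measured draws and $\Omega(s_b^*)$ baseline draws.*

PROOF. For a power of two $q$, let $F=\mathbb F_q^\nu\times\mathbb F_q$. For each of the $M=q^\nu$ vectors $a\in\mathbb F_q^\nu$, let $H_a=\{(w,\langle a,w\rangle):w\in\mathbb F_q^\nu\}$. Each $H_a$ has density $1/q$, and any two meet in density $1/q^2$. Hence the functions $\chi_a=\mathbf 1_{H_a}-1/q$ are orthogonal under the uniform measure on $F$, with mean zero and second moment at most $1/q$. Extend them by zero outside $F$.

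The sets $H_a$ have VC-dimension at most $\nu$. Indeed, among $\nu+1$ points of one $H_a$, some first coordinate is a linear combination of the others. Every $H_{a'}$ containing the other points then contains that point too.

*Measured draws.* Take $q\in[2/\lambda,4/\lambda)$, $X=F\cup\{o\}$, and the ranges $H_a$. Let $b$ spread mass $4\rho$ uniformly on $F$ and put the rest on $o$. Let the unperturbed $m$ be uniform on $F$, and set $f_a=\gamma\chi_a$ with $\gamma=40\varepsilon/\tau\le1$.

Before perturbation, all ranges have the same score. Perturbation $a$ raises $m(H_a)$ by at least $\gamma/(2q)\ge\gamma\lambda/8$, along an interval where $\partial_x\phi\ge\ln\frac1{4\rho}\ge L/2$. So $\Phi$ rises by at least $\gamma\tau/16>2\varepsilon$. By (4), always $\Phi\le\lambda\ln\frac1{2\rho}\le\tau$. Lemma 4.1 with $\sigma=\gamma^2\lambda$ gives $\Omega(s_m^*)$.

*Baseline draws.* Take $q\in[\frac1{2\rho\lambda},\frac1{\rho\lambda})$, $X=F\cup\{o,o'\}$, and the ranges $\{o\}\cup H_a$. Let $m(o)=\lambda/4$, with the rest on $o'$. Let the unperturbed $b$ put $2\rho\lambda$ on $o$, spread $1/2$ uniformly on $F$, and put the rest on $o'$. Set $f_a=-\gamma\chi_a$ with $\gamma=200\varepsilon/\lambda\le1$.

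Before perturbation, all ranges have the same baseline mass, which is at most $3\rho\lambda$. Perturbation $a$ lowers that of $\{o\}\cup H_a$ by at least $\gamma\rho\lambda/4$, along an interval where $-\partial_y\phi\ge\frac1{24\rho}$. So $\Phi$ rises by at least $\gamma\lambda/96>2\varepsilon$. Always $\Phi\le\frac\lambda4\ln\frac1{8\rho}\le\tau$. Lemma 4.1 with $\sigma=\gamma^2\rho\lambda$ gives $\Omega(s_b^*)$. $\square$

THEOREM 4.2. *Let $\varepsilon\le c$. For disks, and for axis-parallel rectangles, succeeding on all planar instances with $m\le b/\rho$ requires $\Omega(\frac{L^2}{\varepsilon^2}\ln\frac1\delta)$ measured draws and $\Omega(\frac1{\varepsilon^2\rho}(\ln L+\ln\frac1\delta))$ baseline draws.*

PROOF. For the measured bound, use two points, one of baseline mass $2\rho$. Raise its measured mass from $1/2$ to $(1+\gamma)/2$, where $\gamma=10\varepsilon/L$. By (4), $\Phi$ rises by at least $\gamma L/4>2\varepsilon$. Apply Lemma 4.1 with $M=1$ and $\sigma=\gamma^2$.

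For the baseline bound, let $K=\lfloor L/16\rfloor$. Take the origin $o$ and the collinear points $(t,2K+2-t)$ for $1\le t\le2K+1$. Call the $K+1$ points with odd $t$ *separators*, and name the others $z_1,\dots,z_K$.

Put $m(o)=\frac14$, $m(z_a)=\frac1{4K}$, and $b(o)=b(z_a)=4\rho$. The separators share the rest of each measure equally. Each separator then has baseline mass at least $\frac1{2K+2}\ge4\rho$.

Every pair $\{o,z_a\}$ is a range. Use the rectangle with these two corners, or the disk through $o$ tangent to the line at $z_a$. For $x\le1/2$ and $2\rho\le y\le8\rho$, the definition of $\phi$ gives $xL-3\le\phi(x,y)\le xL+1$. So these pairs score at least $\frac L4+\frac L{4K}-3\ge\frac L4+1$. No other range scores more:

- A range with no separator contains at most one $z_a$, by convexity. If it is not one of the pairs, it is empty or a singleton, and scores at most $L/4+1$.
- A range with every separator has complement $\emptyset$ or $\{o\}$, and scores the same as its complement.
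- Any other range has $\min\{b(A),1-b(A)\}\ge\frac1{2K+2}$, so it scores at most $\ln(2K+2)\le L/4$.

Perturbation $a$ moves baseline mass $4\rho\gamma$ from $z_a$ to the preceding separator, where $\gamma=40\varepsilon\le1/2$. These perturbations have disjoint supports, and $\mathbb Ef_a^2\le8\rho\gamma^2$. By (4), each raises $\Phi$ by at least $4\rho\gamma/(64\rho)>2\varepsilon$. Apply Lemma 4.1 with $M=K$. $\square$

## 5. WHY THESE SIZES SUFFICE

We first show that the nets propose a range close to the optimum. We then bound the effect of sampling on the score, and finally combine the two.

### 5.1 Covering the Optimal Range

As observed in [14], only an optimal range has to be approximated. Put $\ell=\ln\frac e{\varepsilon\rho}$.

LEMMA 5.1. *Let $\psi$ be conforming, and let*
$$n_m\ge\frac{C\ell}\varepsilon\Big(\nu\ln\frac\ell\varepsilon+\ln\frac1\delta\Big),\qquad n_b\ge\frac C{\varepsilon\rho}\Big(\nu\ln\frac1{\varepsilon\rho}+\ln\frac1\delta\Big).$$
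*With probability at least $1-\delta/2$, CappedScan examines a range $A$ with $\phi_\rho(A)\ge\Phi_\rho-\varepsilon/2$.*

PROOF. Fix an optimal range $A^*$. The family $\{A\triangle A^*:A\in\mathcal A\}$ has the same VC-dimension as $\mathcal A$. For $A=\psi(A^*\cap N)$, the set $A\triangle A^*$ misses both nets. By (F1), its measured mass is at most $c\varepsilon/\ell$ and its baseline mass is at most $\varepsilon\rho/4$. Since $\omega(c\varepsilon/\ell)\le\varepsilon/4$, inequality (2) finishes the proof. $\square$

Suppose $m(A^*)$ is at least $e^{-1/\rho}+\varepsilon$ away from 0 and 1, as in [16]. The derivative in $x$ is then $O(1/\rho)$ on the relevant interval, so $\ell$ may be replaced by $\min\{\ell,1/\rho\}$. Under that restriction our nets are no larger than those of [16].

LEMMA 5.2. *Fix a range $A^*$ and an integer $0\le i\le I$ with $2^ib(A^*)\le2$. With probability at least $1-\delta/10$, each $\mathcal C_j$ with $1\le j\le J$ contains a range $A_j$ such that*
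$$m(A^*\setminus A_j)\le1/a_j,\qquad b(A_j\setminus A^*)\le2^{-i-j}.$$

PROOF. Let $G^*$ consist of the constraints of $G_{ij}$ that $A^*$ satisfies, and let $A_j=\psi(G^*)$.

We bound the two masses by the block argument of [5]. Split the draws of $G_{ij}$ into $2d$ blocks, each with an equal share of both nets. For a set $Q$ of $d$ blocks, let $A_Q$ be $\psi$ applied to the part of $G^*$ in $Q$. Some $Q$ contains a basis of $G^*$, and for it $A_Q=A_j$.

For fixed $Q$, the other blocks hold $h_ja_j$ measured draws and $h_j2^{i+j}$ baseline draws, independent of $A_Q$. Suppose $m(A^*\setminus A_Q)>1/a_j$. Except with probability $e^{-h_j}$, one of these measured draws lands in $A^*\setminus A_Q$. It gives a constraint of $G^*$ that $A_Q$ violates, so $A_Q\ne A_j$. The baseline case is the same. Both mass bounds thus hold except with probability $2\cdot4^de^{-h_j}$.

It remains to show that a trial finds $A_j$. The expected number of baseline draws of $G_{ij}$ in $A^*$ is at most $4h_j2^j$. By Chernoff's bound, the number is at most $8h_j2^j$ except with probability $e^{-h_j}$. In that case $|G_{ij}\setminus G^*|\le2h_ja_j+8h_j2^j\le k_j$.

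A trial returns $A_j$ if it keeps a fixed basis of $G^*$ and nothing outside $G^*$. This has probability at least
$$\Big(\frac d{k_j+d}\Big)^d\Big(\frac{k_j}{k_j+d}\Big)^{k_j}\ge\Big(\frac d{e(k_j+d)}\Big)^d.$$
So all $T_j$ trials miss with probability at most $e^{-h_j}$. The total failure probability is at most $\sum_j4\cdot4^de^{-h_j}\le\delta/10$. $\square$

### 5.2 Stability of the Capped Score

The score is most sensitive at small masses, where sampling is most accurate. We express both effects through the increasing concave function
$$W(z)=\min\{z^{3/4},z^{1/2}\}.$$

LEMMA 5.3. *Let $0<\alpha\le1$, $\eta>0$, and $s\ge\frac C{\eta^2\alpha}(\nu\ln\frac e\alpha+\ln\frac1\delta)$. With probability at least $1-\delta$, every range satisfies*
$$|W(\hat P(A)/\alpha)-W(P(A)/\alpha)|\le\eta.$$

PROOF. Write $z=P(A)/\alpha$ and $\hat z=\hat P(A)/\alpha$. Since $W$ is concave with $W(0)=0$, the difference $|W(\hat z)-W(z)|$ is at most $W(|\hat z-z|)$. For $z>0$ it is also at most $|\hat z-z|\,W(z)/z$.

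Define $z_0$ by $W(z_0)=\eta$, and let $z_j=2^jz_0$. If $\alpha z_0>1$, then $|\hat z-z|<z_0$ and we are done. Otherwise apply (F2) for each $j\ge0$ with $\alpha z_j\le1$. Use mass parameter $\alpha z_j$, relative error $\eta/(2W(z_j))\le1/2$, and failure probability $\delta\alpha z_j/2$. These probabilities sum to at most $\delta$. Application $j$ needs
$$O\Big(\frac{\min\{1,\sqrt{z_j}\}}{\eta^2\alpha}\Big(\nu\ln\frac e{\alpha z_j}+\ln\frac1\delta\Big)\Big)$$
draws. Our $s$ suffices for all $j$, because $\sqrt z\ln(1/z)\le1$.

If $z<z_0$, then $|\hat z-z|\le z_0/2$, and the first bound applies. If $z_j\le z<2z_j$, then $|\hat z-z|\le\eta z/(2W(z_j))\le\eta z/W(z)$, and the second applies. $\square$

LEMMA 5.4. *Let $0<\tau\le L$ and $\lambda=\tau/L$. Put $\bar g=\min\{g,2\tau\}$, $U(x)=\tau W(x/\lambda)$, and $V(y)=\lambda W(y/(\rho\lambda))$. On $[0,1]^2$,*
$$|\bar g(x,y)-\bar g(x',y')|\le C\big(|U(x)-U(x')|+|V(y)-V(y')|\big).$$

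PROOF. It suffices to show $|\partial_xg|=O(U'(x))$ and $|\partial_yg|=O(V'(y))$ wherever $x,y>0$ and $g\le2\tau$. We can then integrate along a horizontal and a vertical segment, and extend to the boundary by continuity.

Let $r=\min\{x/y,1/\rho\}$ and $f(r)=r\ln r-r+1$. Then
$$g\ge yf(r),\qquad g\ge xf(r)/r.$$
These are equalities if $r=x/y$. Otherwise they follow from $x\ge ry$ and $r\ge1$.

The ratios $r\ln^2r/f(r)$ and $(r-1)^2/f(r)$ extend continuously to $[0,\infty)$. As $r\to\infty$ they are asymptotic to $\ln r$ and $r/\ln r$. On $(0,1/\rho]$ they are therefore $O(L)$ and $O(1/(\rho L))$. So $g\le2\tau$ implies $x\ln^2r=O(L\tau)$ and $y(r-1)^2=O(\lambda/\rho)$, that is,
$$|\partial_xg|=O\big(L\,(x/\lambda)^{-1/2}\big),\qquad|\partial_yg|=O\big(\rho^{-1}(y/(\rho\lambda))^{-1/2}\big).$$
These are the required bounds for $x\ge\lambda$ and for $y\ge\rho\lambda$, respectively.

For $y<\rho\lambda$, use $|\partial_yg|\le1/\rho=O(V'(y))$. For $x<\lambda$, we have $U'(x)=\frac34L(\lambda/x)^{1/4}$. If $r\ge1/e$, then $|\ln r|\le L=O(U'(x))$. If $r<1/e$, then $f(r)>1/4$, so $y\le8\tau$. Hence
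$$|\ln r|=\ln(y/x)\le\ln(8L)+\ln(\lambda/x)=O(U'(x)).\qquad\square$$

### 5.3 Combined Guarantees

THEOREM 5.1. *Let $(X,\mathcal A)$ have VC-dimension at most $\nu$ and a conforming map, and let $\varepsilon\le\tau\le L$. Run CappedScan with the nets of Lemma 5.1, and with $s_m\ge Cs_m^*$ and $s_b\ge Cs_b^*$ as in (3). With probability at least $1-\delta$, it returns an $\varepsilon$-answer if $\Phi_\rho\le\tau$, and a value at least $\tau-\varepsilon$ otherwise.*

*In particular, with no assumption on $\Phi_\rho$, it returns an $\varepsilon$-answer from*
$$O\Big(\frac{L^2}{\varepsilon^2}\Big(\nu+\ln\frac1\delta\Big)\Big)\ \text{measured draws and}\ \ O\Big(\frac1{\varepsilon^2\rho}\Big(\nu L+\ln\frac1\delta\Big)\Big)\ \text{baseline draws}.$$

PROOF. Apply Lemma 5.3 twice to the ranges and their complements, each time with failure probability $\delta/4$. For $m$, use $\alpha=\lambda$ and $\eta=c\varepsilon/\tau$. For $b$, use $\alpha=\rho\lambda$ and $\eta=c\varepsilon/\lambda$. The required sizes are $O(s_m^*)$ and $O(s_b^*)$.

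Since $g\ge0$,
$$\min\{\phi_\rho(x,y),2\tau\}=\min\{\bar g(x,y)+\bar g(1-x,1-y),2\tau\}.$$
Lemma 5.4 therefore gives, for every range $A$,
$$\big|\min\{\phi_\rho(\hat m(A),\hat b(A)),2\tau\}-\min\{\phi_\rho(A),2\tau\}\big|\le\varepsilon/4.\tag{5}$$

If $\Phi_\rho\le\tau$, then (5) shows that neither truncation is active. Every score is then correct to within $\varepsilon/4$, and Lemma 5.1 yields an $\varepsilon$-answer. If $\Phi_\rho>\tau$, the range from Lemma 5.1 receives a score of at least $\tau-3\varepsilon/4$.

For the last statement take $\tau=L$. Since $\ln^2(1/\varepsilon)=O(1/\varepsilon)$, the net sizes are then $O(s_m^*)$ and $O(s_b^*)$. $\square$

If all ranges are scanned, no net is needed, so (3) matches Theorem 4.1 for every $\tau$ that theorem covers. Also, (5) holds range by range. The same samples therefore suffice when both maxima are restricted to any common subfamily, such as the one chosen by the size filter of [16].

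For geometric ranges we can go below the general lower bound.

THEOREM 5.2. *Let $(X,\mathcal A)$ have VC-dimension at most $\nu$ and a basis map of dimension $d$. Run ChainScan on $\mathcal A$ and on its complements with*
$$s_m\ge\frac{CL^2}{\varepsilon^2}\Big(\nu+\ln\frac1\delta\Big),\qquad s_b\ge\frac C{\varepsilon^2\rho}\Big(d\ln L+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$, the result is an $\varepsilon$-answer. For constant $d$, the nets have sizes $O(s_m)$ and $O(s_b)$, and only $\tilde O(\varepsilon^{-d})$ ranges are examined.*

PROOF. Consider one of the two runs, and let $\Phi^+$ be the maximum of $\phi^+$ over its ranges. We show that, except with probability $3\delta/10$:

(a) every $A\in\mathcal C_J$ scores at most $\phi^+(A)+\varepsilon/4$;

(b) some $A\in\mathcal C_J$ scores at least $\Phi^+-3\varepsilon/4$.

As $\Phi_\rho$ is the larger of the two values of $\Phi^+$, this gives an $\varepsilon$-answer.

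*The measured sample.* Apply Lemmas 5.3 and 5.4 to $m$ with $\tau=L$, so that $\bar g=g$. Replacing $x,x'$ by $\max\{x,y\},\max\{x',y\}$ gives a subinterval of the interval between them, or a single point. Hence, except with probability $\delta/10$,
$$|\phi^+(\hat m(A),y)-\phi^+(m(A),y)|\le\varepsilon/4\quad\text{for all ranges }A\text{ and all }y\in[0,1].\tag{6}$$

*The baseline sample.* Condition on the families $\mathcal C_j$, which are independent of $S_b$. Apply (F3) with $\theta_j$ to $A\setminus A'$ and $A'\setminus A$, for all $j$, $A\in\mathcal C_j$, and $A'\in\mathcal C_{j-1}$. The total failure probability is at most $\delta/10$.

Write $b_1=b(A\setminus A')$ and $b_2=b(A'\setminus A)$. On success,
$$b_1-b_2\le\Delta_j(A',A)\le\big(\sqrt{b_1}+2\sqrt{\theta_j}\big)^2-\big(\sqrt{b_2}-2\sqrt{\theta_j}\big)_+^2.$$
Expanding, and using $4(\sqrt{b_1}+\sqrt{b_2})\le6\sqrt{b_1+b_2}$, gives
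$$0\le\Delta_j(A',A)-\big(b(A)-b(A')\big)\le6\sqrt{\theta_j\,b(A\triangle A')}+4\theta_j.\tag{7}$$
By induction, $\bar b_j(A)\ge b(A)$ on $\mathcal C_j$. Monotonicity of $\phi^+$ and (6) now prove (a).

*A chain near the optimum.* Claim (b) is trivial if $\Phi^+=0$. Otherwise let $A^*$ attain $\Phi^+$, so that $x^*=m(A^*)$ exceeds $y^*=b(A^*)$. Put
$$u=\min\{x^*/y^*,1/\rho\},\qquad v=\frac{1-x^*}{1-y^*},\qquad\mu=u-v,$$
where $u=1/\rho$ if $y^*=0$. Then $0<\mu\le u\le1/\rho$ and $uy^*\le1$. Substituting $u,v$ in (1), as a limit if $v=0$, gives
$$\phi^+(x^*,y)\ge\Phi^+-\mu(y-y^*)\quad\text{for all }y\in[0,1].$$

Choose $i$ with $u\le2^i<2u$. Lemma 5.2 applies and, except with probability $\delta/10$, supplies $A_1,\dots,A_J$. Since $\omega(1/a_j)\le4\cdot2^{-j}$, these ranges satisfy, for all $y\in[0,1]$,
$$\mu\,b(A_j\setminus A^*)\le2^{-j},\qquad\phi^+(m(A_j),y)\ge\Phi^+-4\cdot2^{-j}-\mu(y-y^*).\tag{8}$$

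Take $y=b(A_j)$. Optimality of $A^*$ gives $\phi^+(A_j)\le\Phi^+$, so $\mu(y^*-b(A_j))\le4\cdot2^{-j}$. Therefore
$$\mu\,b(A_j\triangle A^*)=2\mu\,b(A_j\setminus A^*)+\mu(y^*-b(A_j))\le6\cdot2^{-j}.$$
This also holds for $A_0=\emptyset$, because $\mu y^*\le1$. By the triangle inequality, $\mu\,b(A_j\triangle A_{j-1})\le18\cdot2^{-j}$.

*Summing along the chain.* We have $|\mathcal C_j|\le1+(I+1)T_j$. Also $\ln a_j=O(j+\ln L)$ and $d\ln(h_j/d)\le h_j$. It follows that
$$\ln|\mathcal C_j|=O\big(d(j+\ln L)+\ln\tfrac1\delta\big).$$
So $\mu\theta_j\le\theta_j/\rho\le\zeta j\varepsilon^2$, where the constant $\zeta$ can be made arbitrarily small by increasing $C$. By (7),
$$\mu\big(\bar b_J(A_J)-b(A_J)\big)\le\sum_{j=1}^J\Big(6\varepsilon\sqrt{18\zeta j2^{-j}}+4\zeta j\varepsilon^2\Big)\le\frac\varepsilon4.$$
The last step uses $\sum_j\sqrt{j2^{-j}}=O(1)$ and $J^2\varepsilon=O(1)$.

Let $y=\min\{1,\bar b_J(A_J)\}$. The last display and the first part of (8) give $\mu(y-y^*)\le2^{-J}+\varepsilon/4$. The second part of (8) then gives
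$$\phi^+(m(A_J),y)\ge\Phi^+-5\cdot2^{-J}-\varepsilon/4\ge\Phi^+-\varepsilon/2.$$
Together with (6), this proves (b).

Finally, for constant $d$ we have $h_J=O(J+\ln\frac1\delta)$. Hence $n_m=O(h_J(L+J)/\varepsilon)=O(s_m)$ and $n_b=O(h_J/(\varepsilon\rho))=O(s_b)$. Since $k_J=\tilde O(1/\varepsilon)$, there are $\tilde O(\varepsilon^{-d})$ trials in all. $\square$

At the cost of logarithmically more draws, the candidate disks can also be scored quickly. We work on a real RAM, where a draw takes constant time after $O(|X|)$ preprocessing. We use two published results.

- *Approximate counting* [15, Theorem 7]. For $n$ points in $\mathbb R^3$, one can build a structure that answers halfspace counting queries with error $tn$ in $O(\log\frac1t)$ time. For failure probability $\delta'$, the expected construction time is $O(n+t^{-3}\operatorname{polylog}\frac1{t\delta'})$.
- *Shallow cuttings* [6]. For $n$ planes in $\mathbb R^3$ and $k\le n$, one can compute in $O(n\log n)$ time $O(n/k)$ cells of constant complexity that cover all points with at most $k$ planes below them. Each cell has a list of $O(k)$ planes, which includes all planes below any point of the cell.

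COROLLARY 5.1. *For disks, an $\varepsilon$-answer can be found with probability at least $1-\delta$ in expected time $O(|X|)+\tilde O(\varepsilon^{-3}\rho^{-1})$.*

PROOF. Run steps 1 and 2 of ChainScan on disks and on their complements. A trial keeps $O(1/\rho)$ constraints in expectation. They can be selected by geometric skips, and $\psi$ is an LP-type problem solvable in expected linear time [18]. The total time is $\tilde O(\varepsilon^{-3}\rho^{-1})$. By (8) with $j=J$ and $y=b(A_J)$, some candidate has $\phi_\rho\ge\Phi_\rho-\varepsilon/4$. It remains to evaluate each candidate's score within $\varepsilon/4$.

As in (2), it suffices to know $m(A)$ within $c\varepsilon/\ell$. One counting structure on a lifted sample of size $\tilde O(\varepsilon^{-2})$ provides this. Since $|\partial_yg|\le\min\{1/y,1/\rho\}$, it suffices to know each $y\in\{b(A),1-b(A)\}$ within $O(c\varepsilon)\max\{y,\rho\}$. By (F2), a baseline sample of size $s=\tilde O(\varepsilon^{-2}\rho^{-1})$ has this accuracy.

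Map each sampled point $x$ to the plane $w_0=\|x\|^2-w_1x_1-w_2x_2$, lowered by a generic infinitesimal perturbation. Then $x\in D_w$ exactly when this plane lies below $w$. Build shallow cuttings for $k=\lceil\rho s\rceil,2\lceil\rho s\rceil,4\lceil\rho s\rceil,\dots$, ending with $k=s$. They have $O(1/\rho)$ cells in total. On the points of each cell's list, build a counting structure with $t=c\varepsilon$ and $\delta'=c\rho\delta$. This takes $\tilde O(\varepsilon^{-3}\rho^{-1})$ time.

For a candidate $D_w$, test all cells in $O(1/\rho)$ time, and query one that contains $w$ and has the least $k$. This $k$ is $O(s\max\{\hat b(D_w),\rho\})$, so the counting error $O(c\varepsilon k)$ is small enough. Reversing the vertical direction handles $1-b(D_w)$. $\square$

## 6. CONCLUSIONS

We have determined, up to constant factors, how many random draws the Kulldorff scan statistic requires, both for general range spaces and for disks and rectangles. The measured sample grows only polylogarithmically in $1/\rho$, while the baseline sample must grow slightly faster than linearly. The results are theoretical: we have not tuned constants or run experiments. We do not claim that the net sizes, or the exponent of $\varepsilon$ in Corollary 5.1, are optimal.

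## 7. REFERENCES

[1] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

[2] D. Agarwal, J. M. Phillips, and S. Venkatasubramanian. The hunting of the bump: On maximizing statistical discrepancy. In *SODA*, 2006.

[3] B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM Journal on Computing*, 38, 2008.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[5] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[6] T. M. Chan and K. Tsakalidis. Optimal deterministic algorithms for 2-d and 3-d shallow cuttings. *Discrete & Computational Geometry*, 56, 2016.

[7] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

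[8] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

[9] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[10] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45, 2011.

[11] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[12] M. Kulldorff. A spatial scan statistic. *Communications in Statistics: Theory and Methods*, 26, 1997.

[13] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

[14] M. Matheny and J. M. Phillips. Computing approximate statistical discrepancy. In *ISAAC*, 2018. arXiv:1804.11287.

[15] M. Matheny and J. M. Phillips. Approximate maximum halfspace discrepancy. In *ISAAC*, 2021. arXiv:2106.13851.

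[16] M. Matheny, R. Singh, L. Zhang, K. Wang, and J. M. Phillips. Scalable spatial scan statistics through sampling. In *SIGSPATIAL*, 2016.

[17] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14, 1995.

[18] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

[19] F. Namjoo, D. McClelland, M. Matheny, and J. M. Phillips. Sampling for region-aggregated spatial scan statistics. In *SIGSPATIAL*, 2026. arXiv:2607.01451.

[20] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.
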